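# Minimax Recoverability of Domain-Factored Untrained Deep Priors for Spectrum Cartography

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Spectrum cartography* (SC) reconstructs a power map over space and frequency from a few sensors. A recent method fits the sensor readings with a domain-factored *untrained neural network* (UNN). However, its error guarantee decays no faster than $N^{-1/4}$ in the number $N$ of sensors, needs norm bounds on the network, and uses a complexity measure that grows with the number of frequency bins. We show that the same estimator attains the rate $\sqrt{\log N/N}$, with no constraint on the network's parameters and a sensor requirement independent of the number of bins. We also determine the best possible rate. Let $R$ emitters with $d$-dimensional codes share a batch-normalized decoder with $p$ parameters, width $W$ and depth $L$. For maps of dynamic range $B$, the noiseless minimax mean squared error is of order $B^2\min\{1,(p+Rd)L\log W/N\}$, provided that the decoder is wide and deep enough and that $R$ and $L$ are at most polynomial in $W$.

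## I. Introduction

This letter studies how many sensors are needed for *spectrum cartography* (SC), in which a spatio-spectral radio map is estimated from spectra measured at a few locations. Classical methods rely on smoothness or low rank; see, e.g., [4], [5]. Later works represented the spatial pattern of each emitter by a trained generator and proved recoverability [2], [3]. Timilsina, Shrestha, Cheng and Fu [1] replaced the trained generator by an *untrained neural network* (UNN), namely a deep decoder [7] shared by all emitters. They extended the guarantee of [2] to this model.

However, that guarantee has the slow rate $N^{-1/4}$. It also charges for all $RK$ spectral unknowns of $R$ emitters in $K$ bins, although every sensor observes all the bins. The recent account in [6] still puts the sensor requirement of this line of work at order $(d+K)R$, where $d$ is the latent dimension. The guarantees of [6] itself concern posterior sampling with trained priors, and the deep decoder guarantees of [8] concern Gaussian measurements. We know of no lower bound for the model of [1].

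**Contributions.** First, we prove a $\sqrt{\log N/N}$ bound for the estimator of [1]. It needs no norm constraints, covers channel normalization, and replaces the worst-entry modeling error by its root mean square. The resulting sensor requirement does not grow with $K$. Second, we prove a lower bound for all estimators, using the actual upsampling architecture. Third, we give an estimator that meets this lower bound up to a constant factor for noiseless data.

## II. Problem Statement and Background

The region is a grid of $n=IJ$ pixels $\omega$, and the ground truth is a nonnegative tensor $\underline X^\natural\in\mathbb R^{I\times J\times K}$. The set $\Omega$ of $N\ge2$ sensor locations is drawn uniformly without replacement. The fusion center receives
$$\underline Y(\omega,k)=h(\underline X^\natural(\omega,k))+\underline\Xi(\omega,k),\qquad \omega\in\Omega,\ k\in[K].$$
Here $h(x)=\log(1+x/a)$ with $a>0$, which is the transform of [1] up to an additive constant. All results also hold for $h(x)=x$. The noise entries are independent of each other and of $\Omega$, and satisfy $\mathbb Ee^{t\Xi}\le e^{\sigma^2t^2/2}$ for all real $t$. The setting of [1] is $\sigma=0$.

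The work [1] defines a set $\mathcal X^{\rm UNN}$ of factored maps with norm-bounded weights and codes, whose spectra satisfy $\|\mathbf c_r\|_2\le\kappa$. Its Proposition 1 states that, with high probability, a least-squares solution $\underline X^\star\in\mathcal X^{\rm UNN}$ obeys
$$\frac{\|\underline X^\star-\underline X^\natural\|_{\rm F}}{\sqrt{IJK}}\le \mathsf O\!\left(\frac R{\sqrt N}+\frac{(\log\mathsf N(\mathcal X^{\rm UNN},\epsilon))^{1/4}}{\sqrt K\,N^{1/4}}\right)+\nu^{\rm UNN}.\tag{1}$$
Here $\nu^{\rm UNN}$ is the $\ell_\infty$ modeling error and $\mathsf N$ is a covering number. The estimate of $\log\mathsf N$ in [1] contains a product of layer norms divided by $\epsilon^2$, and a term of order $RK$.

Our analysis builds on several known ideas. Sign-pattern counting and bit extraction come from [9], [10], and the use of table lookups with bit extraction appears in [20]. Our sampling lemma adapts [12, Thm. 11.2]. One-inclusion prediction is due to [13], and was extended to real values and partial labels in [14]–[16]. The new steps are a covering bound that is uniform over signal levels, the removal of $K$, and an exact simulation of bit extraction under bilinear upsampling.

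## III. Proposed Approach

### A. Preliminaries

The symbols $C$ and $c$ denote positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the root mean square over all entries of an array, and $\|\cdot\|_\Omega$ for that over the sensed entries. Define
$$\mathsf e(\underline X)=\|h(\underline X)-h(\underline X^\natural)\|,\qquad \mathsf e_\Omega(\underline X)=\|h(\underline X)-h(\underline X^\natural)\|_\Omega .$$
The *dynamic range* of a map is
$$B(\underline X)=\Big(\frac1K\sum_{k=1}^K\|h(\underline X(:,:,k))\|_\infty^2\Big)^{1/2}.$$

### B. Architecture of the UNN

We use the decoder of [1]. Its input is a code $Z^0=\mathbf z\in\mathbb R^{D_0\times D_0}$, and we put $d=D_0^2$ and $I=J=2^LD_0$. For $0\le i<L$,
$$Z^{i+1}={\rm Cn}\big({\rm ReLU}(U(\Theta^i*Z^i))\big),\qquad \mathcal G_\theta(\mathbf z)={\rm Sigmoid}(\Theta^L*Z^L).$$
The hidden convolutions are $3\times3$, with zero padding and $W\ge2$ output channels. The last convolution is $1\times1$, and none has a bias. Along each axis, the bilinear upsampler acts by
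$$(Uv)_{2j-1}=\tfrac34v_j+\tfrac14v_{j-1},\qquad (Uv)_{2j}=\tfrac34v_j+\tfrac14v_{j+1},$$
with the end values repeated.

The operator Cn subtracts the mean of each channel, divides by $\sqrt{\text{variance}+\varepsilon_0}$ for a fixed $\varepsilon_0>0$, and applies a trainable gain and shift. Thus $\theta$ has $p=9W^2(L-1)+2WL+10W$ entries. For $W=6$ and $L=4$, this gives the 1080 parameters of [1].

The statistics in Cn may be *pooled* over the $R$ codes, as in batch normalization, or computed *separately* for each code. Accordingly, set
$$q=p+Rd\ \ \text{(pooled)},\qquad q=p+R(d+2WL)\ \ \text{(separate)}.$$
The model sets are
$$\mathcal X=\Big\{\sum_{r=1}^R\mathcal G_\theta(\mathbf z_r)\circ\mathbf c_r\ \Big|\ \theta,\mathbf z_r\text{ arbitrary},\ \mathbf c_r\ge\mathbf 0\Big\},\qquad \mathcal X_B=\{\underline X\in\mathcal X\mid B(\underline X)\le B\},$$
where $\circ$ is the outer product and $B>0$.

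### C. Objective Function and Recoverability

The criterion of [1] is to minimize $\mathcal L(\underline X)=\|\underline Y-h(\underline X)\|_\Omega^2$. To analyze it, fix a set $T$ of $m\ge1$ pixels. Let $\mathcal F_T$ consist of all arrays $[h(\underline X(\omega,k))/\beta_k]_{\omega\in T,k\in[K]}$ with entries in $[0,1]$, where $\underline X\in\mathcal X$ and $\beta_1,\dots,\beta_K>0$.

**Lemma 1.** For $0<\epsilon\le1/2$, the $\ell_\infty$ covering number of $\mathcal F_T$ satisfies
$$\log\mathsf N_\infty(\mathcal F_T,\epsilon)\le C(qL+RK)\log\Big(\frac{RWL}{\epsilon}\Big(1+\frac{mK}{q+K}\Big)\Big).$$

All proofs are in the supplementary material. Lemma 1 leads to the following guarantee.

**Proposition 1.** Let $0<\delta<1$ and $\zeta=\sqrt{(qL\log N+\log(2/\delta))/N}$. Each of the following holds with probability at least $1-\delta$.

(a) Simultaneously for all $\underline X\in\mathcal X$,
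$$\mathsf e(\underline X)\le\mathsf e_\Omega(\underline X)+C\big(B(\underline X)+B(\underline X^\natural)\big)\zeta .$$

(b) Assume $B(\underline X^\natural)\le B$ and fix a nonempty $\mathcal S\subseteq\mathcal X_B$. Every $\underline X^\star\in\mathcal S$ with $\mathcal L(\underline X^\star)\le\inf_{\mathcal S}\mathcal L+B^2/N$ satisfies
$$\mathsf e(\underline X^\star)\le\inf_{\mathcal S}\mathsf e+CB\zeta+C\sigma\sqrt{\frac{(qL+RK)\log N+\log(2/\delta)}{NK}}.\tag{2}$$

For noiseless data, part (a) bounds the error of any iterate of any algorithm in terms of its training residual. Global optimality is not needed.

To compare with (1), take $\mathcal S=\mathcal X^{\rm UNN}$ and $\sigma=0$. Let $\underline X^\natural=\sum_rS_r\circ\mathbf c_r$, with arbitrary fields $0\le S_r\le1$ and nonnegative spectra of norm at most $\kappa$. We may take $B=R\kappa/\sqrt K$ for linear $h$ and $B=R\kappa/(a\sqrt K)$ for logarithmic $h$. Then (2) gives
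$$\frac{\|\underline X^\star-\underline X^\natural\|_{\rm F}}{\sqrt{IJK}}\le\Gamma\left(\nu_2+CR\kappa\sqrt{\frac{qL\log N+\log(2/\delta)}{KN}}\right),$$
where $\nu_2=\inf_{\mathcal S}\|\underline X-\underline X^\natural\|\le\nu^{\rm UNN}$. For linear $h$ we have $\Gamma=1$. For logarithmic $h$, the factor $\Gamma=1+R\kappa/a$ is the ratio of the extreme slopes of $h$ on $[0,R\kappa]$. The bound (1) is stated without this conversion factor; its proof refers to a theorem of [2] for the linear loss.

For very wide networks, the norm-based complexity in (1) may be smaller than $qL$. The faster rate holds for that complexity as well. In the same setting, with probability at least $1-\delta$,
$$\mathsf e(\underline X^\star)\le\inf_{\mathcal S}\mathsf e+CB\sqrt{\frac{\log\mathsf N(\mathcal X^{\rm UNN},\epsilon)+\log(2/\delta)}N}+\frac{2h'(0)\,\epsilon}{\sqrt{NK}},\tag{3}$$
where the net is in Frobenius norm and has its centers in $\mathcal X^{\rm UNN}$.

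Part (b) also covers quantized data. Suppose that $h(\underline X^\natural)\le B$ entrywise and that each reading is compared with an independent uniform threshold in $[0,B]$. The resulting bit, multiplied by $B$, is an observation with $\sigma=B/2$. Hence one bit per bin gives the noiseless bound up to a constant factor.

### D. Optimality

A lower bound requires maps that agree *exactly* outside small sets, since one noiseless reading could otherwise reveal all the parameters. Bilinear upsampling makes this difficult, because it blends neighboring values in every layer. We handle this by having the network detect and erase the blended pixels.

**Lemma 2.** Assume pooled statistics and
$$D_0\ge4,\qquad W\ge C,\qquad L\ge C\log(RW).\tag{4}$$

(a) There are positive integers $V\ge cqL\log W$ and $m_0\ge cn/V$ with the following property. For every integer $1\le m\le m_0$, there are disjoint pixel sets $E_1,\dots,E_V$ with $m/2\le|E_j|\le2m$ such that
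$$\Big(x_0+(x_1-x_0)\sum_jb_j1_{E_j}\Big)\circ\mathbf 1\in\mathcal X\quad\text{for all }b\in\{0,1\}^V\text{ and }0<x_0<x_1 .$$

(b) There are disjoint pixel sets $F_1,\dots,F_R$ with $cn/R\le|F_r|\le n/R$ such that, for all $0<\varsigma_0<\varsigma_1<1$, some $\theta,\mathbf z_1,\dots,\mathbf z_R$ give $\mathcal G_\theta(\mathbf z_r)=\varsigma_0+(\varsigma_1-\varsigma_0)1_{F_r}$ for every $r$.

For Gaussian noise of variance $\sigma^2\ge0$, define the minimax risk
$$\mathfrak M=\inf_{\widehat{\underline X}}\ \sup_{\underline X^\natural\in\mathcal X_B}\mathbb E\,\mathsf e(\widehat{\underline X})^2,$$
where the infimum is over all estimators.

**Proposition 2.** (a) If $\sigma=0$, then $\mathfrak M\le CB^2\min\{1,\,qL\log(RWL)/N\}$.

(b) Assume pooled statistics, (4), and $N\le n/4$. Then
$$\mathfrak M\ge c\min\Big\{B^2,\ \Big(B^2+\frac{\sigma^2}K\Big)\frac{qL\log W}N+\frac{\sigma^2R}N\Big\}.$$
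For separate statistics, the same bound holds with $R$ replaced by $1$ throughout.

Under the assumptions of (b), if $R,L\le W^{O(1)}$, the noiseless risk is therefore determined up to constants:
$$\mathfrak M\asymp B^2\min\Big\{1,\frac{(p+Rd)L\log W}{N}\Big\}\qquad\text{for every }K.\tag{5}$$
For separate statistics, (5) holds if also $R(d+WL)=O(p)$. With pooled statistics, integrating (2) over $\delta$ shows that least squares over $\mathcal X_B$ is within a factor $C\log N$ of the minimax risk at every noise level.

## IV. Conclusion and Future Direction

This letter improved the recovery rate of the domain-factored UNN from $N^{-1/4}$ to $N^{-1/2}$, up to a logarithm. It also removed the norm constraints and the dependence of the sensor requirement on $K$, and identified the noiseless minimax rate.

The lower bound concerns large decoders with unconstrained parameters. It does not cover the six-channel network used in the experiments of [1], and norm-constrained subclasses may be easier. The estimator behind (5) is not claimed to be efficient. Attaining this rate with a practical algorithm, and settling the case of many emitters with separate statistics, remain open.

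# Supplementary Material

## Appendix A. Proof of Lemma 1

We use [11, Thm. 8.3], padded with zero polynomials if necessary: $M$ real polynomials $P_i$ of degree at most $D$ in $v$ variables produce at most $2(2eD(1+M/v))^v$ patterns $(1[P_i>0])_i$.

Put $m'=mK/(q+K)$ and $\Lambda=\log(RWL(1+m')/\epsilon)$. Note that $m/q\le2m'$.

*Step 1: the decoder.* Replace each normalization by a free channelwise affine map, one per emitter in the separate case. This enlarges the model and leaves at most $q$ real parameters.

Eight consecutive outputs of $U$ depend on at most six consecutive inputs, and hence on at most eight before the convolution. So an output pixel now depends on at most $64W$ ReLU units per layer.

Let $u_r(\omega)$ be the input of the sigmoid for emitter $r$. Once the signs in the earlier layers are fixed, the at most $64mRW$ relevant pre-activations of a layer are polynomials of degree at most $2L+2$ in the parameters. Apply the pattern bound layer by layer, and finally to the $u_r(\omega)$. This splits the parameter space into at most $e^{CqL\Lambda}$ regions. On each region, $|u_r(\omega)|$ and $\min\{u_r(\omega),0\}$ are such polynomials for all $r$ and all $\omega\in T$.

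*Step 2: removing the scale.* For $\xi\in[0,e]^R$, define
$$\Phi_\beta(\xi)=\begin{cases}\beta^{-1}\log(1+\beta\|\xi\|_1),&0<\beta\le1,\\ \log\|(1,\xi)\|_\beta,&\beta\ge1.\end{cases}$$
This function is 1-Lipschitz for the $\ell_1$ norm, takes values in $[0,eR]$, and is nonincreasing in $\beta$. For logarithmic $h$, we have $h(\underline X(\omega,k))/\beta_k=\Phi_{\beta_k}(\xi(\omega,k))$, where
$$\xi_r(\omega,k)=\Big(\frac{\mathbf c_r(k)\,{\rm Sigmoid}(u_r(\omega))}{a\min\{1,\beta_k\}}\Big)^{\lambda_k},\qquad\lambda_k=\min\{1,1/\beta_k\}.$$
The condition $h(\underline X(\omega,k))\le\beta_k$ gives $\xi_r\le e$. For linear $h$, take instead $\Phi_\beta(\xi)=\|\xi\|_1$, $\lambda_k=1$, and the denominator $\beta_k$.

By density we may assume $\mathbf c_r(k)>0$. Since ${\rm Sigmoid}(u)=e^{\min\{u,0\}}{\rm Sigmoid}(|u|)$, there are reals $\gamma_{rk}$ such that
$$\xi_r(\omega,k)=y\,\varsigma^{\lambda_k},\quad y=e^{\gamma_{rk}+\lambda_k\min\{u_r(\omega),0\}}\in[0,2e],\quad\varsigma={\rm Sigmoid}(|u_r(\omega)|)\in[\tfrac12,1].$$
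On this range, $(y,\varsigma,\lambda)\mapsto y\varsigma^\lambda$ is $C$-Lipschitz.

*Step 3: counting.* Locate every $y$, $\varsigma$ and $\lambda_k$ in a grid of mesh $c\epsilon/R$. Within a region of Step 1, this requires the signs of at most $CmR^2K/\epsilon$ polynomials of degree at most $2L+3$ in $q+RK+K$ variables. Each region thus splits into at most $e^{C(q+RK)\Lambda}$ classes.

Within a class, all $\xi(\omega,k)$ are within $\epsilon/2$ in $\ell_1$ of those of a representative $\bar\xi$. Hence the array is within $\epsilon/2$ of $[\Phi_{\beta_k}(\bar\xi(\omega,k))]$. Round the latter down to multiples of $\epsilon/2$. As $\beta_k$ increases, each rounded entry changes at most $2eR/\epsilon$ times, by monotonicity. So a class needs at most $(1+2eRm/\epsilon)^K$ centers.

Finally, $K\log m\le K\log(1+m')+q$. Multiplying the three counts proves the lemma. ∎

## Appendix B. Proof of Proposition 1

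We first prove a sampling lemma.

**Lemma 3.** Let $\mathcal F$ be a class of functions from the grid to $[0,1]$. Suppose that its restriction to any set of at most $2N$ pixels has an $\ell_\infty$ net of radius $N^{-1/2}$ and size at most $e^H$. Then, with probability at least $1-\delta$,
$$Z:=\sup_{f\in\mathcal F}(\|f\|-\|f\|_\Omega)\le\frac{3+2\sqrt{H+\log(2/\delta)}}{\sqrt N}.$$

*Proof.* Let $\psi(t)=\exp((\sqrt Nt-3)_+^2/4)$. Then $\psi(Z)$ is a continuous convex function of the empirical measure of $\Omega$. The mean of such a function is no larger under sampling without replacement than with replacement ([17, Thm. 4]; see [18] for vectors). We may therefore bound $\mathbb E\psi(Z)$ for independent samples.

Let $\Omega'$ be an independent copy of $\Omega$. Since ${\rm Var}(\|f\|^2_{\Omega'})\le\|f\|^2/N$, we have $\mathbb E\big|\|f\|_{\Omega'}-\|f\|\big|\le N^{-1/2}$. Thus
$$Z\le N^{-1/2}+\mathbb E_{\Omega'}\sup_f(\|f\|_{\Omega'}-\|f\|_\Omega).$$
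Condition on the $2N$ points, and swap the $i$th points of the two samples according to independent uniform signs $\varepsilon_i$. Passing to a net, clipped to $[0,1]$, costs $2N^{-1/2}$. For a net element with values $f_i,f_i'$ before the swaps,
$$\sqrt N\,\big|\|f\|_{\Omega'}-\|f\|_\Omega\big|\le\Big|\sum_i\varepsilon_ib_i\Big|,\qquad b_i=\frac{f_i'^2-f_i^2}{(\sum_j(f_j^2+f_j'^2))^{1/2}},$$
with $0/0=0$. As $\sum_i b_i^2\le1$, we have $\mathbb E\exp((\sum_i\varepsilon_ib_i)^2/4)\le\sqrt2$. Jensen's inequality and a sum over the net give $\mathbb E\psi(Z)\le\sqrt2e^H$. Markov's inequality finishes the proof. ∎

Proposition 1 is trivial for $N<qL$, because $\mathsf e(\underline X)\le B(\underline X)+B(\underline X^\natural)$. Assume $N\ge qL$, so that $R,W,L\le N$.

*Part (a).* Let $\mathcal H$ be the set of slices $h(\underline X(:,:,k))$ with $\underline X\in\mathcal X$. It is the same set for every $k$ and $K$. For a fixed image $y\ge0$, consider the functions $|g-y|/\beta$ with $g\in\mathcal H$, $\beta>0$ and $\beta\ge\max\{\|g\|_\infty,\|y\|_\infty\}$.

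Lemma 1 with $K=1$ and $\epsilon=1/N$ covers the functions $g/\beta$. The functions $y/\beta$ lie on a segment, which $N+1$ points cover to the same accuracy. So Lemma 3 applies with $H=CqL\log N$. With probability at least $1-\delta/(8N)$,
$$\|g-y\|\le\|g-y\|_\Omega+C\zeta(\|g\|_\infty+\|y\|_\infty)\quad\text{for all }g\in\mathcal H.\tag{6}$$
Call $y$ *good* if (6) holds.

We avoid a union bound over the bins as follows. Let $y_k=h(\underline X^\natural(:,:,k))$. By Markov's inequality, with probability at least $1-\delta/4$, the zero image is good and
$$\frac1K\sum_{k:\ y_k\text{ not good}}\|y_k\|_\infty^2\le\frac{B(\underline X^\natural)^2}N.$$
Replace each $y_k$ that is not good by zero. This moves $h(\underline X^\natural)$ by at most $B(\underline X^\natural)/\sqrt N$ in both norms. Now (6) applies in every bin, and Minkowski's inequality over $k$ proves (a).

*Part (b).* Fix $\bar{\underline X}\in\mathcal S$ with $\mathsf e(\bar{\underline X})\le\inf_{\mathcal S}\mathsf e+B/\sqrt N$. For $\underline X\in\mathcal X_B$, define
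$$f_{\underline X}(\omega)=\frac{\|h(\underline X(\omega,:))-h(\underline X^\natural(\omega,:))\|_2}{2B\sqrt K}\in[0,1].$$
Apply Bernstein's inequality, which holds without replacement by [17, Thm. 4], to $f_{\bar{\underline X}}^2$. With probability at least $1-\delta/4$,
$$\bar x:=\mathsf e_\Omega(\bar{\underline X})\le\mathsf e(\bar{\underline X})+2B\sqrt{\log(4/\delta)/N}.\tag{7}$$

Next, condition on $\Omega$. For $\underline X\in\mathcal X_B$, round each $\|h(\underline X(:,:,k))\|_\infty$ up to a positive multiple $\beta_k$ of $B$. The root mean square of the $\beta_k$ is at most $2B$. Hence $\sum_k\beta_k/B\le2K$, and at most $4^K$ vectors $\beta$ occur. By Lemma 1, $h(\mathcal X_B)$ has a $\|\cdot\|_\Omega$ net of radius $2B/N$ and size at most $e^H$, where now $H=C(qL+RK)\log N\ge K$.

Put $\chi=\sigma\sqrt{2(H+\log(4/\delta))/(NK)}$. By sub-Gaussian tail bounds, with probability at least $1-\delta/2$,
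$$\langle\underline\Xi,\underline G-h(\bar{\underline X})\rangle_\Omega\le\chi\|\underline G-h(\bar{\underline X})\|_\Omega\ \text{ for all net points }\underline G,\qquad\|\underline\Xi\|_\Omega\le C\sqrt N\chi .$$
The second bound uses $\mathbb Ee^{\Xi^2/(4\sigma^2)}\le\sqrt2$ when $\sigma>0$.

Let $x=\mathsf e_\Omega(\underline X^\star)$. Expanding $\mathcal L(\underline X^\star)\le\mathcal L(\bar{\underline X})+B^2/N$ gives
$$x^2\le\bar x^2+2\chi\big(x+\bar x+CB/\sqrt N\big)+B^2/N .$$
Completing the squares yields $x\le\bar x+C(\chi+B/\sqrt N)$. Together with (7) and the event of part (a), this proves (2).

To obtain (3), replace part (a) by Lemma 3 applied to the finitely many $f_{\underline X}$ with $\underline X$ in the given net. Passing to a net point changes each of $\mathsf e$ and $\mathsf e_\Omega$ by at most $h'(0)\epsilon/\sqrt{NK}$. ∎

## Appendix C. Proof of Lemma 2

Let $A$, $G$ and $\ell$ be the largest powers of two not exceeding $W/4$, $L/8$ and $\log_2A$, respectively. We use two schemes, each with $R'$ active emitters and $M$ addresses:

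- Scheme I stores bits in the weights, with $R'=1$ and $M=A^2G^2\ell$.
- Scheme II stores bits in the codes, with $R'=R$ and $M=G\ell$.

Put $s=\lceil\log_2(R'M)\rceil$ and $\epsilon=2^{-L-2}$.

*Step 1: available operations.* Pooled statistics are common to all emitters. We can therefore choose the gains and shifts, layer by layer, so that Cn leaves $W-1$ channels unchanged and sets the last channel to 1. After the first layer, we use only the central taps of the kernels.

The operator $U$ commutes with pixelwise affine maps. So a layer can upsample a vector-valued *state* and then apply, at each pixel, any ReLU network with one hidden layer of at most $W-1$ units. Coordinates are carried forward as $v=v_+-(-v)_+$. This needs no bias, so it also works in the first layer.

*Level* $i$ is the grid after $i$ layers. The *parents* of a pixel are the pixels that enter its interpolation with positive weight.

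*Step 2: the codes.* Cut $n_0=\lfloor D_0/4\rfloor^2\ge d/64$ disjoint $4\times4$ patches from the code, starting at index 1. Give each patch local coordinates $x,y\in\{-\frac12,\frac12,\frac32,\frac52\}$. A row or column index is *bad* if it is the fourth of a patch or lies in no patch. A position is bad if either of its indices is bad.

Using forward differences, the first convolution computes
$$\tau=\Delta_x\mathbf z,\qquad w=\Delta_y\mathbf z+\epsilon\Delta_x\mathbf z.$$
On each patch set $\mathbf z_r=2^{s-1}(x-\epsilon y)^2+\alpha x+\alpha'y$, and set $\mathbf z_r=0$ elsewhere. We can choose $\alpha,\alpha'$ so that, at the nine good positions of the patch,
$$\tau=2^s(x-\epsilon y)-(r-1)M,\tag{8}$$
and $w$ is any prescribed constant in $[0,1)$.

Now subtract $H(\pi_i+\pi_j)$ from $\mathbf z_r(i,j)$, where $\pi_i$ is the number of bad indices that are at least $i$. This leaves $\tau$ and $w$ unchanged at good positions. It raises $\tau+w$ by at least $H$ at bad positions, including those next to the zero padding.

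Call a pixel *clean* if it has no bad ancestor. All its ancestors at level 0 then lie in one patch. Define its coordinates $(x,y)$ by upsampling the local coordinates, and define its $\tau$ by (8). At level $i$, the values of $\tau$ at two parents of a clean pixel differ by at most
$$(1+\epsilon)2^{s-i}.\tag{9}$$

*Step 3: the mask.* Carry $(\tau,w)$ to level $s+5$, and there create the coordinate
$$\mu=(-\tau)_++(\tau-M+\tfrac14)_++(w-1)_+ .$$
For large $H$, every pixel that is not clean has $\tau+w>M+1$, and hence $\mu>0$. Later layers only add nonnegative terms to $\mu$. Call a pixel *live* if $\mu=0$. Live pixels are clean, and beyond level $s+5$ their parents are live.

*Step 4: the address.* Start with $\varrho=\tau$. For $t=M/2,M/4,\dots,1$, one layer computes the digit
$$4(\varrho-t+\tfrac14)_+-4(\varrho-t)_+ .$$
It subtracts $t$ times this digit from $\varrho$, and adds the digit, with its binary weight, to one of at most five address registers. Using the old value of $\varrho$, it also adds to $\mu$ the term
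$$(\varrho-t+\tfrac14)_+-2(\varrho-t+\tfrac18)_++(\varrho-t)_+ .$$
This term is nonnegative, and it is positive exactly when $t-\frac14<\varrho<t$.

We claim that, after step $t$, a live pixel has $\varrho=\tau\bmod t\in[0,t-\frac14]$ and that its registers hold the digits of $\lfloor\tau/t\rfloor$. This is true initially, with $t=M$. Suppose that it holds for $2t$, and consider a pixel whose parents are live. By (9), their values of $\tau$ differ by less than $\frac14$, so they share $\lfloor\tau/(2t)\rfloor$. The interpolated state therefore satisfies the claim for $2t$. The layer then either makes $\mu$ positive or establishes the claim for $t$.

After the last step, the parents of a live pixel share the address $j=\lfloor\tau\rfloor$ and the value $w$. On live pixels, the remaining layers thus act as an ordinary ReLU network on the registers and $w$. They also carry $\mu$ and $\varrho=\tau-j$.

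*Step 5: reading a stored bit.* In Scheme I, the registers split $j$ into integers $(j_1,\dots,j_5)$ taking $A,A,G,G,\ell$ values, respectively. Scheme II has only $(j_4,j_5)$. A *word* is a number
$$w=\sum_{g=0}^{G-1}2v_g(2A)^{-g-1}\in[0,1),\qquad v_g\in\{0,\dots,A-1\}.$$

In Scheme II, each emitter receives one word per patch from its code. In Scheme I, the words are stored in $G$ tables $T^g$ of size $A\times A$ with entries in $[0,1]$. We have
$$\sum_{i=0}^{A-1}\big(T^g_{j_1,i}-|j_2-i|-|j_3-g|\big)_+=T^g_{j_1,j_2}\,1[j_3=g].\tag{10}$$
Every function of $j_1$ is an affine combination of the units $(j_1-i)_+$, $0\le i<A$, and likewise for $j_2$. So (10) takes two layers, and summing over $g$ fetches the word in $2G$ layers.

Next, $Aw=v_0+w'/2$, where $w'$ is the word formed by the remaining digits. Hence one layer computes
$$v_0=2\sum_{i=1}^{A-1}\big((Aw-i+\tfrac12)_+-(Aw-i)_+\big),\qquad w'=2(Aw-v_0).$$
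Repeating this and accumulating $(v_g-A|j_4-g|)_+$ gives $v_{j_4}$ in $2G$ layers. One more lookup as in (10), without the $j_3$ term, returns bit number $j_5$ of $v_{j_4}$. Call this bit $b$.

*Step 6: the output.* Fix $0<\eta\le\frac12$. At level $L$, consider the affine function $\varrho+1-b+H'\mu$ of the upsampled state. For large $H'$, it is at least 1 at all of the finitely many pixels that are not live. It therefore lies in $[\frac18,\frac18+\eta]$ exactly when the pixel is live, $b=1$, and $\varrho\in[\frac18,\frac18+\eta]$.

A trapezoid made of four ReLU units agrees with the indicator of this interval on the finitely many values that occur. The output layer maps 0 and 1 to any prescribed $0<\varsigma_0<\varsigma_1<1$.

The construction uses width $2A+O(1)$ and at most $2s+4G+8$ layers. Both fit under (4). Any spare layers carry the state just before the last layer.

*Step 7: the pixel sets.* For $r\le R'$, a patch $P$ and $0\le j<M$, let $E_{r,P,j}$ consist of the clean level-$L$ pixels of $P$ at which (8) satisfies $\tau-j\in[\frac18,\frac18+\eta]$. These sets are disjoint and do not depend on the stored bits.

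Their pixels are live for emitter $r$. Indeed, summing (9) shows that all their ancestors at levels $i\ge s+5$ have $\tau\in[j,j+\frac34]$, so nothing is ever added to $\mu$. Thus $\mathcal G_\theta(\mathbf z_r)$ equals $\varsigma_1$ on those $E_{r,P,j}$ whose stored bit is 1, and equals $\varsigma_0$ everywhere else.

It remains to count pixels. By induction on the level, the clean pixels of a patch include the *inner* pixels with
$$x,y\in\{(i+\tfrac12)2^{-L}:-1\le i\le2^L\}.$$
The only other clean pixels occur in patches touching the first row or column of the code. They form $2^L-1$ additional rows or columns, with coordinates in $[-\frac12,-2^{-L-1}]$.

Since $|\epsilon y|<2^{-L-1}$, the function $x-\epsilon y$ orders the inner pixels strictly, column by column. Every window defining an $E_{r,P,j}$ starts at a column boundary and lies in $0<x-\epsilon y<1$. All these sets therefore have the same number of inner pixels. By varying $\eta$, we can make it any integer from 1 to $m_1=4^L2^{-s-1}$. The additional columns meet no window. The additional rows come last in each column, so they at most double the count.

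In Scheme II, use the sets $E_{r,P,j}$ themselves. Then $V=n_0RG\ell\ge cRdL\log W$ and $m_0=m_1$.

In Scheme I, use $E_j=\bigcup_PE_{1,P,j}$. Then $V=M\ge cpL\log W$ and $m_0=n_0m_1$. For $m\ge n_0$, take $\lfloor m/n_0\rfloor$ inner pixels per patch. For $m<n_0$, take one inner pixel in each of $m$ patches, and switch off the other patches by choosing $\alpha$ so that $\tau<0$.

In both schemes $Vm_0\ge cn$, because $2^s\le2R'M$. Choose the scheme with the larger $V$. Give the active emitters the spectrum $2x_1\mathbf 1$ and the others the zero spectrum. Taking $\varsigma_0=x_0/(2x_1R')$ and $\varsigma_1=\varsigma_0+(x_1-x_0)/(2x_1)$ proves (a).

For (b), use Scheme II with $m=m_1$ and all bits equal to 1, and put $F_r=\bigcup_{P,j}E_{r,P,j}$. Then $cn/R\le n_0Mm_1\le|F_r|\le2n_0Mm_1\le n/R$. ∎

## Appendix D. Proof of Proposition 2

*Part (a).* The zero estimate has risk at most $B^2$. For the other bound, we use the one-inclusion theorem [13]. If a set of binary vectors has VC dimension $v$, then some rule predicts each coordinate from the other coordinates and errs on at most $v$ coordinates of every vector in the set. Fix one such rule for each set.

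We treat the bins separately, so $\mathcal F_T$ now refers to $K=1$. Let $g=h(\underline X^\natural(:,:,k))$. Sensed pixels keep their readings. To predict at $\omega\notin\Omega$, put $\beta=\max_\Omega g$ and output 0 if $\beta=0$. Otherwise, start with $Q=[0,1]$ and repeat the following steps.

1. Write $Q=[l,l+3t]$. Call a number *low* if it is at most $l+t$, and *high* if it is at least $l+2t$.
2. Let $T'$ consist of $\omega$ and the sensors at which $g/\beta$ is low or high. Let $\mathcal A$ be the set of low/high patterns of those members of $\mathcal F_{T'}$ that are low or high at every point.
3. Apply the rule for $\mathcal A$ at $\omega$, answering "low" if no pattern fits the data. Replace $Q$ by $[l,l+2t]$ if the answer is low, and by $[l+t,l+3t]$ otherwise.

The prediction of $g(\omega)$ is $\beta$ times the limit point of these intervals.

If $\mathcal A$ shatters $m$ points, then $2^m$ members of $\mathcal F_{T'}$ are $t$-separated on those points. Lemma 1 with $\epsilon=t/3$ gives $m\le CqL\log(RWL(1+m/q)/t)$. Solving for $m$, we obtain
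$${\rm VCdim}(\mathcal A)\le CqL\log(RWL/t).$$

Fix a set $T$ of $N+1$ pixels, and predict at each $\omega\in T$ from $T\setminus\{\omega\}$. Put $\beta_T=\max_Tg$; we may assume $\beta_T>0$. For all but at most one $\omega$, the algorithm uses $\beta=\beta_T$. The exceptional pixel has error at most $\beta_T$.

For any other pixel, the true value $g(\omega)/\beta_T$ is discarded at $Q$ only if it is low or high and the rule errs. In that case, $T'$ is the set of all low or high points of $T$, which does not depend on $\omega$. The true pattern also belongs to $\mathcal A$. So the true value is discarded at $Q$ for at most ${\rm VCdim}(\mathcal A)$ pixels, each with final error at most $\beta_T|Q|$. If the true value is never discarded, the error is zero.

At depth $i$ there are at most $2^i$ intervals, each of length $(2/3)^i$. The total squared error on $T$ is therefore at most
$$\beta_T^2\Big(1+CqL\sum_{i\ge0}(8/9)^i\big(\log(RWL)+i\big)\Big)\le C\|g\|_\infty^2\,qL\log(RWL).$$
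If $\omega$ is uniform outside $\Omega$, then, given $T=\Omega\cup\{\omega\}$, it is uniform in $T$. Dividing by $N+1$ and averaging over the bins proves (a).

*Part (b).* We use Assouad's lemma [19] in the following form. Suppose that $h(\underline X_b)=h_0+\Delta\sum_jb_j1_{A_j}$ for binary vectors $b$, where the disjoint sets $A_j$ cover a fraction $\phi$ of the tensor entries. Suppose also that flipping one bit changes the law of $(\Omega,\underline Y)$ by at most $1/2$ in total variation. Then every estimator has risk at least $\phi\Delta^2/8$ for some $b$.

For $\sigma>0$, flipping bit $j$ gives Kullback–Leibler divergence $N|A_j|\Delta^2/(2\sigma^2n)$. By Pinsker's inequality, it suffices that this be at most $1/2$. We consider three families.

(i) Take $A_j=E_j\times[K]$ from Lemma 2(a), with $m=\min\{m_0,\lfloor n/(4N)\rfloor\}$ and $h_0=\Delta=B/2$. These maps lie in $\mathcal X_B$. A flip has no effect unless $\Omega$ meets $E_j$, which has probability at most $2mN/n\le1/2$. Since $\phi\ge Vm/(2n)$, we get
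$$\mathfrak M\ge cB^2\min\{1,V/N\}.$$

(ii) For $\sigma>0$, take instead $m=m_0$, $h_0=B/2$ and $\Delta^2=\frac14\min\{B^2,\sigma^2V/(NK)\}$. Disjointness gives $|E_j|\le2m_0\le4n/V$, so the divergence is at most $1/2$. As $\phi\ge c$, we get
$$\mathfrak M\ge c\min\{B^2,\sigma^2V/(NK)\}.$$

(iii) For $\sigma>0$, take the sets $F_r\times\{k\}$ from Lemma 2(b), with $h_0=0$ and $\Delta^2=\frac14\min\{B^2,\sigma^2R/N\}$. The divergence is at most $1/8$, and $\phi\ge c$. These maps are limits of members of $\mathcal X_B$: set $\mathbf c_r(k)=h^{-1}(\Delta b_{rk})$ and let $\varsigma_0\to0$, $\varsigma_1\to1$. The Gaussian densities converge pointwise, so by Fatou's lemma the risk at a limit is at most the supremum over $\mathcal X_B$. Thus
$$\mathfrak M\ge c\min\{B^2,\sigma^2R/N\}.$$

Taking the largest of the three bounds and using $V\ge cqL\log W$ proves the claim for pooled statistics. With separate statistics, the model contains the one-emitter model, for which the two conventions coincide. ∎
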